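# On Matrix Functions That Certify Complete Positivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The square of a doubly non-negative matrix is completely positive. Bomze, Dür, de Klerk, Roos, Quist and Terlaky used this fact to maintain feasibility in copositive programming. We determine all functions which can replace the square in every matrix order simultaneously, with no regularity assumption. For matrices of spectral norm at most one, they are the pointwise limits of sums of weighted distance polynomials of trees, the weights being polynomials with non-negative coefficients. If the function is a polynomial, no limit is needed. Every tree shape is required, and recognizing these polynomials is NP-hard. Without the norm bound, only limits of sums of squares of polynomials with non-negative coefficients remain. We also prove a non-commutative sum-of-squares theorem for tuples of symmetric non-negative matrices.

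**Key words:** Completely positive matrices, Copositive programming, Matrix functions, Ramanujan graphs, Sums of squares, Trees

## 1. Introduction

A symmetric $n\times n$ matrix is completely positive if it belongs to the closed convex cone

$$\mathcal K_n=\operatorname{conv}\{yy^\top : y\in\mathbb R^n_+\}.$$

This cone lies in the cone $\mathcal D_n$ of doubly non-negative matrices, i.e. positive-semidefinite matrices without negative entries. We drop the index $n$ when all orders are meant. Further, $e$ is the all-ones vector, $E=ee^\top$, and $\|B\|$ is the spectral norm. By $\mathbb R_+[t]$ we denote the polynomials with non-negative coefficients. Functions act on symmetric matrices through the spectral decomposition.

Bomze et al. [6] rewrote standard quadratic optimization as a linear problem over $\mathcal K$. Lacking a membership test for $\mathcal K$, their escape step works inside

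$$\mathcal K_+=\{B^2 : B\in\mathcal D\}\subseteq\mathcal K ,$$

where membership is decided by inspecting the signs of a square root. We ask which other functions would serve. Call $f:[0,1]\to\mathbb R$ *admissible* if

$$f(B)\in\mathcal K_n\quad\text{for all } n \text{ and all } B\in\mathcal D_n \text{ with } \|B\|\le1 . \tag{1}$$

Every injective admissible function gives a sufficient condition for $X\in\mathcal K$: compute $f^{-1}(X)$, if it is defined, and check that it has no negative entry.

Several classical criteria have this form. Besides $t^2$, the function $1+t$ is admissible by scaled diagonal dominance [8, 16], and $1/(1-ct)$ with $0<c<1$ corresponds to symmetric inverse M-matrices [3]. For the larger target cone $\mathcal D$ the question was settled by Micchelli and Willoughby [19], see also [4, 9, 14] and the survey [15]. In all orders, the answer there is essentially the class of power series with non-negative coefficients. We are not aware of any characterization for the target $\mathcal K$.

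The answer turns out to be governed by trees. Section 2 attaches an admissible polynomial to every labelled tree. A single vertex gives the square root criterion, a single edge gives diagonal dominance, and larger trees give further criteria. Section 3 contains the main result: sums and limits of these polynomials exhaust the admissible functions. In Section 4 we drop the norm bound, and only the one-vertex trees survive. There we also obtain a completely positive counterpart of the theorem of Helton [12] and McCullough [18]. Section 5 shows that no tree shape can be omitted and that admissibility of polynomials is NP-hard to decide.

## 2. Tree polynomials: general setup

Let $T$ be a finite tree with graph distance $d$, and give each vertex $u$ a *label* $g_u\in\mathbb R_+[t]$, possibly zero. We call

$$h(t)=\sum_{u,v\in T}g_u(t)\,g_v(t)\,t^{d(u,v)} \tag{2}$$

a *tree polynomial*, and denote by $\mathcal T$ the convex cone of finite sums of tree polynomials. For constant labels, (2) is a weighted version of Hosoya's polynomial [13]. If these constants sum to one, it is the generating function of the distance between two independent random vertices; for such distributions with real edge lengths see [1].

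The following identity is a form of the standard proof that $t^{d(u,v)}$ is a positive-semidefinite kernel for $|t|\le 1$, cf. [10, 20]. After choosing a root, the *branch at $v$* consists of $v$ and its descendants.

**LEMMA 1.** *Choose a root $o$ and put $G_v=\sum_u g_u t^{d(u,v)}$, where $u$ runs through the branch at $v$. Then*

$$G_v=g_v+t\sum_{c\text{ child of }v}G_c\qquad\text{and}\qquad h=G_o^2+(1-t^2)\sum_{v\ne o}G_v^2 . \tag{3}$$

*Proof.* The first relation is immediate. Let $z$ be the last common ancestor of $u$ and $u'$, and let $\ell=d(z,o)$. The product $g_ug_{u'}$ occurs in $G_v^2$ exactly when $v$ lies on the path from $z$ to $o$, and then with the factor $t^{d(u,u')+2d(z,v)}$. It remains to note that $t^{2\ell}+(1-t^2)\sum_{j<\ell}t^{2j}=1$. □

To factorize $h(B)$ we run a Markov chain indexed by the tree, in the sense of [2].

**PROPOSITION 2.** *If $h\in\mathcal T$, and $B$ is symmetric and non-negative with $\|B\|\le1$, then $h(B)\in\mathcal K$.*

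*Proof.* We may assume that $h$ is given by (2). Treating diagonal blocks separately, we may also assume that $B$ is irreducible and $\rho=\|B\|>0$.

Keep each edge of $T$ independently with probability $\rho$. Then $u$ and $v$ stay connected with probability $\rho^{d(u,v)}$. Hence $h(\rho t)$ is the expected sum of the tree polynomials of the components, with labels $g_u(\rho t)$. So $h(\rho t)\in\mathcal T$, and it suffices to treat $\|B\|=1$.

Let $p$ be the positive unit vector with $Bp=p$. The stochastic matrix $P_{ij}=B_{ij}p_j/p_i$ is reversible with respect to $\pi_i=p_i^2$. Draw a state $x_o$ from $\pi$, and draw the state of every other vertex from that of its parent according to $P$. By reversibility, the law of $(x_u)_{u\in T}$ does not depend on the root. Thus

$$\Pr(x_u=i,\ x_v=j)=\pi_i\,(P^{d(u,v)})_{ij}=p_ip_j\,(B^{d(u,v)})_{ij}.$$

Let $\xi_u$ be the coordinate vector with index $x_u$, divided by $p_{x_u}$. Then $\mathbb E\,\xi_u\xi_v^\top=B^{d(u,v)}$. The random vector $y=\sum_u g_u(B)\xi_u$ is non-negative and takes finitely many values, and $\mathbb E\,yy^\top=h(B)$. □

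**EXAMPLE 3.** The path with labels $1,\,2,\,t^2$ shows that

$$5I+4B+4B^3+3B^4\in\mathcal K$$

for all $B$ as in Proposition 2. This polynomial is not a sum of terms $g^2$ and $(1+t^k)g^2$ with $g\in\mathbb R_+[t]$, which are the terms supplied by squares and diagonal dominance. Indeed, only the exponents $0,1,3,4$ occur, so each $g^2$ would be a multiple of $1$ or of $t^4$. The constant term would then be at least the sum of the odd coefficients, but $5<8$.

Non-negative coefficients alone are not enough, even when $B$ is positive-definite:

**EXAMPLE 4.** Let $A$ be the adjacency matrix of the pentagon, let $\varepsilon=0.05$, and put

$$B=\begin{bmatrix}A+1.7I&\varepsilon I\\ \varepsilon I&\varepsilon I\end{bmatrix}.$$

Since $A+1.65I$ is positive-definite, so is $B$, and $B\in\mathcal D_{10}$. The lower right block of $B^3$ is $\varepsilon^2(A+1.85I)$. Its inner product with the copositive Horn matrix $E-2A$ [11] equals $-0.75\,\varepsilon^2$. Hence $B^3\notin\mathcal K$.

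## 3. Admissible functions and tree polynomials

Proposition 2 has the following converse.

**THEOREM 5.**

(a) *A function $f:[0,1]\to\mathbb R$ is admissible if and only if it is the pointwise limit of a sequence in $\mathcal T$.*

(b) *A polynomial of degree at most $D$ is admissible if and only if it belongs to $\mathcal T$. In this case it is a sum of at most $D+1$ tree polynomials, on trees with at most $(3D+1)^D$ vertices each.*

The idea is to evaluate $f$ on a graph without short cycles. Each vector in a non-negative factorization of the resulting matrix is then essentially carried by a forest. The model for this is the treatment of triangle-free graphs in [8]. Ramanujan graphs and forests of short geodesics are also combined, for a question on factor width, in [22].

We need three lemmas. The first is the classical necessary condition, cf. [19].

**LEMMA 6.** *Let $f:[0,1]\to\mathbb R$ be such that $f(B)$ has no negative entry whenever $B\in\mathcal D$ and $\|B\|\le1$. Then $f(t)=\sum_k a_kt^k$ on $[0,1)$, where all $a_k\ge0$ and $\sum_k a_k\le f(1)$.*

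*Proof.* Take distinct $\lambda_0,\dots,\lambda_k\in[0,1]$, and let $J$ be the Jacobi matrix of the uniform measure on these points. It is symmetric and tridiagonal, has positive entries next to the diagonal, and has these eigenvalues. So $J\in\mathcal D_{k+1}$ and $\|J\|\le1$.

Replace $f$ by its interpolating polynomial at the $\lambda_i$. This shows that the upper right entry of $f(J)$ is a positive multiple of the divided difference $f[\lambda_0,\dots,\lambda_k]$. Hence all divided differences of $f$ are non-negative.

By Bernstein's theorem [21, Ch. IV], a function on $[0,1)$ whose forward differences of all orders $k\geq0$ are non-negative is the sum of a power series with non-negative coefficients. The last assertion holds because $f$ is non-decreasing on $[0,1]$. □

Lubotzky, Phillips and Sarnak [17] constructed, for each prime $p\equiv1 \pmod 4$, connected $(p+1)$-regular graphs of arbitrarily large girth whose adjacency eigenvalues are all at least $-2\sqrt p$. So for every $m\ge1$ we can fix a connected $r$-regular graph $\Gamma_m$ with

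$$r=r_m\ge m+2,\qquad \text{girth}>m\,r^{4m},\qquad\text{least eigenvalue}\ \ge-2\sqrt r .$$

Let $n$ be its order, $A$ its adjacency matrix and $d$ its distance. The matrix

$$B_m=\frac{A+2\sqrt r\,I}{r+2\sqrt r}$$

is stochastic, belongs to $\mathcal D_n$, and has norm one. For an $n\times n$ matrix $X$ put

$$\mu_k(X)=\frac1n\sum_{d(u,v)=k}X_{uv}.$$

These averages recover the Taylor coefficients of $f$.

**LEMMA 7.** *If $f$ is as in Lemma 6, then $\mu_k(f(B_m))\to a_k$ as $m\to\infty$, for every $k$.*

*Proof.* Put $a_\infty=f(1)-\sum_ja_j$. The eigenvalue $1$ of $B_m$ is simple, so

$$f(B_m)=\sum_ja_jB_m^j+a_\infty E/n .$$

Now $\mu_k(B_m^j)$ is the probability that the random walk with transition matrix $B_m$, started uniformly, is at distance $k$ from its starting point after $j$ steps. With probability at least $\big((r-1)/(r+2\sqrt r)\big)^j$, the walk neither pauses nor backtracks. If $j\le m$, it then ends at distance exactly $j$.

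Hence $\mu_k(B_m^j)$ tends to $1$ for $j=k$ and to $0$ for $j\neq k$. As $\sum_j a_j<\infty$, dominated convergence applies to the sum over $j$. Finally, for $k\le m$ the girth forces $n\ge r(r-1)^k$, so that $\mu_k(E/n)\le r^k/n\to0$. □

The third lemma will remove the limit in the polynomial case.

**LEMMA 8.** *Every tree polynomial of degree at most $D$ can be realized on a tree with at most $(3D+1)^D$ vertices. The cone $\mathcal T_D=\{h\in\mathcal T:\deg h\le D\}$ is closed.*

*Proof.* Let $h\ne0$ be given by (2). Repeatedly delete leaves with label zero, and choose a root with $g_o\ne0$. There is no cancellation in (2), so $\deg g_u+d(o,u)\le D$ whenever $g_u\neq0$. Hence the tree has depth at most $D$, and $\deg G_c\le D-1$ for $c\ne o$.

Fix a vertex $v$. For each child $c$ of $v$, let $W_c$ be the sum of $G_u^2$ over the branch at $c$. The pairs $(G_c,W_c)$ lie in a space of dimension at most $3D$. By Carathéodory's theorem there are numbers $s_c\ge0$, at most $3D$ of them non-zero, with

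$$\sum_cs_cG_c=\sum_cG_c,\qquad\sum_cs_cW_c=\sum_cW_c .$$

Multiply all labels in the branch at $c$ by $\sqrt{s_c}$, and delete the branches with $s_c=0$. Then add to $g_v$ the polynomial

$$t\sum_c(1-\sqrt{s_c})\,G_c=\frac t2\sum_c(1-\sqrt{s_c})^2\,G_c\in\mathbb R_+[t].$$

This leaves $G_u$ unchanged for every $u$ outside these branches, including $u=v$. It also preserves $\sum_cW_c$. By (3), $h$ is unchanged.

Proceeding level by level from the root, we arrive at a tree of depth at most $D$ in which every vertex has at most $3D$ children. It has at most $(3D+1)^D$ vertices.

Thus finitely many trees suffice, with labels of degree at most $D$. Since $h(1)=(\sum_ug_u(1))^2$, the tree polynomials of degree at most $D$ with $h(1)=1$ form a compact set. This set lies in a hyperplane missing the origin and generates $\mathcal T_D$, which is therefore closed. □

*Proof of Theorem 5.* Sufficiency follows from Proposition 2, because $\mathcal K_n$ is closed and each matrix has finitely many eigenvalues.

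Now let $f$ be admissible. Write $f(B_m)=\sum_y yy^\top$, a finite sum over non-zero vectors $y\in\mathbb R^n_+$. Since $B_me=e$,

$$\frac1n\sum_y(e^\top y)^2=f(1). \tag{4}$$

For each $y$ let $S=\{u:y_u\ge r^{-2m}e^\top y\}$, so that $|S|\le r^{2m}$. Let $F$ be the subgraph of $\Gamma_m$ formed by $S$ and by the shortest paths of length at most $m$ between vertices of $S$. These paths are unique, so $F$ has at most $mr^{4m}$ edges. This is less than the girth, and therefore $F$ is a forest. For $k\le m$, two vertices of $S$ have distance $k$ in $F$ if and only if they have distance $k$ in $\Gamma_m$.

Label each $u\in S$ by the constant $y_u$, and the other vertices of $F$ by zero. Let $h_y\in\mathcal T$ be the sum of the tree polynomials of the components of $F$. Then $h_y(1)\le(e^\top y)^2$.

For $k\le m$, the coefficient $[t^k]h_y$ is the sum of $y_uy_v$ over all $u,v\in S$ with $d(u,v)=k$. At most $r^k$ vertices lie at distance $k$ from a given one, and entries of $y$ outside $S$ are below $r^{-2m}e^\top y$. Hence

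$$0\le n\,\mu_k(yy^\top)-[t^k]h_y\le2r^{k-2m}(e^\top y)^2\le 2r^{-m}(e^\top y)^2 .$$

Put $h_m=\frac1n\sum_yh_y\in\mathcal T$. By (4) and Lemma 7,

$$h_m(1)\le f(1)\qquad\text{and}\qquad[t^k]h_m\to a_k\quad\text{for every }k. \tag{5}$$

The coefficients of the $h_m$ are uniformly bounded, so $h_m(t)\to\sum_ka_kt^k$ for $|t|<1$. Therefore the polynomials $h_m+(f(1)-h_m(1))\,t^{2m}\in\mathcal T$ converge to $f$ at every point of $[0,1]$. This proves (a).

If $f$ is a polynomial of degree at most $D$, then $f(B_m)_{uv}=0$ whenever $d(u,v)>D$. So any two vertices in the support of a vector $y$ are within distance $D$. For $m\ge D$ this gives $h_m\in\mathcal T_D$. By (5) and Lemma 8, $f\in\mathcal T_D$. Carathéodory's theorem bounds the number of summands by $D+1$. □

Although (1) involves only positive-semidefinite matrices, it forces a statement about indefinite ones.

**COROLLARY 9.** *Let $f$ be admissible and $\tilde f(t)=\sum_ka_kt^k$ for $|t|\le1$. Then $\tilde f(B)\in\mathcal K$ for every symmetric non-negative $B$ with $\|B\|\le1$. In particular, $\tilde f\ge0$ on $[-1,1]$.*

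*Proof.* For $\|B\|<1$ we have $h_m(B)\to\tilde f(B)$, and Proposition 2 applies. The case $\|B\|=1$ follows by continuity of $\tilde f$. For the last claim take $B=\begin{bmatrix}0&t\\t&0\end{bmatrix}$ with $0\le t\le1$. □

**COROLLARY 10.** *Let $\alpha>0$ and $\kappa>1$. Then $X^\alpha\in\mathcal K$ for all positive-definite $X\in\mathcal D$, of all orders, with condition number at most $\kappa$, if and only if either $\alpha$ is an even integer, or $\alpha$ is an odd integer and $\kappa\le2$.*

*Proof.* Up to a positive factor, these matrices are the $I+(\kappa-1)B$ with $B\in\mathcal D$ and $\|B\|\le1$. So we must decide whether $g^\alpha$ is admissible, where $g=1+(\kappa-1)t$. Lemma 6 excludes non-integer $\alpha$, and even powers are squares. For odd $\alpha$, Corollary 9 requires $g(-1)=2-\kappa\ge0$. In that case $g=(2-\kappa)+(\kappa-1)(1+t)$ lies in $\mathcal T$. Multiplying all labels by $g^{(\alpha-1)/2}$ gives $g^\alpha\in\mathcal T$. □

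## 4. Without a norm bound: sums of squares

The test behind $\mathcal K_+$ needs no normalization. We now find all functions which share this feature.

**THEOREM 11.** *A function $f:[0,\infty)\to\mathbb R$ maps $\mathcal D_n$ into $\mathcal K_n$ for all $n$ if and only if*

$$f(t)=\sum_{i,j\ge0}C_{ij}\,t^{i+j}\qquad\text{for all }t\ge0, \tag{6}$$

*where every leading principal submatrix of the infinite matrix $C$ is completely positive. A polynomial has this property if and only if it is a sum of squares of elements of $\mathbb R_+[t]$.*

*Proof.* The partial sums of (6) over $i,j\le m$ are sums of squares of elements of $\mathbb R_+[t]$, and they increase to $f$. This proves sufficiency.

Let $\mathcal Q$ be the convex cone of formal power series of the form (6). It is invariant under $t\mapsto t/\rho$ for $\rho>0$. It is also closed under coefficientwise limits: $C_{ij}$ lies between zero and the coefficient of $t^{i+j}$, so a diagonal subsequence of the matrices converges entrywise.

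For a tree polynomial $h$, identity (3) gives

$$\frac{h(t)}{1-t^2}=\sum_{j\ge0}(t^jG_o)^2+\sum_{v\ne o}G_v^2\in\mathcal Q .$$

Now let $f$ map $\mathcal D$ into $\mathcal K$. Then $f(\rho t)$ is admissible for every $\rho>0$. By Lemma 6, $f$ is the sum of a power series on all of $[0,\infty)$. By (5), $f(\rho t)/(1-t^2)\in\mathcal Q$, and hence $f(t)/(1-t^2/\rho^2)\in\mathcal Q$. Letting $\rho\to\infty$ gives $f\in\mathcal Q$. All terms are non-negative, so (6) holds pointwise.

If $f$ is a polynomial, then $C_{ii}=0$ for $2i>\deg f$. So $C$ has finitely many non-zero rows, and a non-negative factorization of $C$ yields the squares. □

It follows that no single function enlarges $\mathcal K_+$ in all orders.

**COROLLARY 12.** *If $f:[0,\infty)\to\mathbb R$ satisfies $\mathcal K_+\subseteq f(\mathcal D)\subseteq\mathcal K$ in every order, then $f(t)=ct^2$ with $c>0$.*

*Proof.* By Theorem 11 and the case $n=1$, $f$ is an increasing bijection of $[0,\infty)$ given by a power series with non-negative coefficients. The first inclusion says that $\psi(t)=f^{-1}(t^2)$ maps $\mathcal D$ into $\mathcal D$. By Lemma 6, applied to $\psi(\rho t)$ for all $\rho>0$, the function $\psi$ is such a power series too.

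Both series vanish at $0$, and there is no cancellation in $f(\psi(t))=t^2$. So both are monomials, and $f$ is $ct$ or $ct^2$. Theorem 11 excludes $ct$. □

The method extends to several matrices, which we now allow to be indefinite. For polynomials in non-commuting variables $t_1,\dots,t_s$, let $*$ reverse the words. By [12, 18], the polynomials with positive-semidefinite values on all tuples of symmetric matrices are the sums $\sum gg^*$. The completely positive counterpart is as follows.

**THEOREM 13.** *A real non-commutative polynomial $f$ satisfies $f(B_1,\dots,B_s)\in\mathcal K_n$ for all $n$ and all symmetric non-negative $n\times n$ matrices $B_1,\dots,B_s$ if and only if $f$ is a finite sum $\sum gg^*$ in which every $g$ has non-negative coefficients.*

*Proof.* Sufficiency is clear. For necessity let $D=\deg f$ and $r\ge1$. The free product of $rs$ groups of order two is residually finite. So it has a finite quotient whose Cayley graph is $rs$-regular and has girth greater than $3D+2$. Divide the generators into $s$ colours with $r$ generators each, and let $A_i$ be the $n\times n$ adjacency matrix of colour $i$. For $d(u,v)\le D$, let $w(u,v)$ be the word in $t_1,\dots,t_s$ which records the colours on the shortest path from $u$ to $v$.

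Fix $\rho>1$, write $X=f(\rho A_1/r,\dots,\rho A_s/r)=\sum_yyy^\top$ with non-zero $y\in\mathbb R^n_+$, and put

$$h_r=\frac1n\sum_{d(u,v)\le D}X_{uv}\,w(u,v).$$

A random walk with a prescribed sequence of at most $D$ colours backtracks with probability at most $D/r$. Hence $\hat h_r(t):=h_r(t/\rho)$ tends to $f$ coefficientwise as $r\to\infty$.

The support of each $y$ has diameter at most $D$. Choose a vertex $o$ in it. By the girth condition, the shortest paths from $o$ to the other support vertices form a tree, and this tree contains the shortest path between any two support vertices. The telescoping argument of Lemma 1 gives

$$\sum_{u,v}y_uy_v\,w(u,v)=G_oG_o^*+\sum_{v\ne o}G_v\,(1-t_{i(v)}^2)\,G_v^* .$$

Here $G_v=\sum_uy_uw(u,v)$, summed over the branch at $v$, and $i(v)$ is the colour of the edge from $v$ to its parent.

Let $\Sigma$ be the cone of sums $\sum gg^*$ with non-negative coefficients and $\deg g\le D$. Let $|\cdot|$ be the $\ell^1$-norm of the coefficients. Summing over $y$ and substituting $t/\rho$ for $t$, we get

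$$\hat h_r=\sigma-\rho^{-2}\tau\qquad\text{with }\sigma\in\Sigma\text{ and }|\tau|\le|\sigma| .$$

Therefore $|\hat h_r|\ge(1-\rho^{-2})|\sigma|$, and so $|\hat h_r-\sigma|\le|\hat h_r|/(\rho^2-1)$. Letting first $r\to\infty$ and then $\rho\to\infty$, we see that $f$ lies in the closure of $\Sigma$.

Finally, $\Sigma$ is closed. It is generated by the compact set of those $gg^*$ with $|g|=1$, and each of these has coefficient sum one. □

## 5. Tree polynomials and copositive programming

The coefficients of (2) are quadratic forms in the non-negative coefficients of the labels. So Theorem 5(b) turns admissibility of a polynomial into a finite feasibility problem over completely positive cones. We now show that both the trees and these cones are unavoidable.

**THEOREM 14.** *Let $T$ be a tree with vertices $1,\dots,n$. One can construct, in time polynomial in $n$, an injective linear map $\Phi$ from the symmetric $n\times n$ matrices to polynomials of degree $n^{O(1)}$, with the following properties.*

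(a) *$\Phi(X)$ is admissible if and only if $X\in\mathcal K_n$.*

(b) *Whenever $\Phi(E)$ is written as a sum of non-zero tree polynomials, each of the trees contains a subdivision of $T$.*

*Proof.* Put $R=4n^4+1$ and $b_i=i+Ri^2+R^2i^3+R^3i^4$. A sum of four of the $b_i$, with repetitions allowed, determines the first four power sums of the indices, and hence their multiset. Consequently a sum of two also determines its indices. Define

$$M=2b_n+1,\qquad\ell_i=M+2b_i,\qquad L=8M,\qquad s_i=2nLb_i .$$

The $\ell_i$ are distinct odd numbers between $M$ and $2M$. Writing $d_{ij}$ for the distance in $T$, put

$$q_i=t^{s_i}\big(1+(2t)^{\ell_i}\big),\qquad\Phi(X)=\sum_{i,j}X_{ij}\,q_iq_j\,t^{Ld_{ij}} .$$

All exponents of $\Phi(X)$ lie in the union $S$ of the blocks

$$S_{ij}=c_{ij}+\{0,\ \ell_i,\ \ell_j,\ \ell_i+\ell_j\},\qquad c_{ij}=L\big(2n(b_i+b_j)+d_{ij}\big).$$

For different unordered pairs, the $c_{ij}$ are different multiples of $L$, and each block has width less than $4M=L/2$. The coefficient of $t^{c_{ij}}$ is $X_{ii}$ or $2X_{ij}$, so $\Phi$ is injective. We need two properties of $S$.

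*(i) The only non-constant three-term arithmetic progressions in $S$ are the blocks $S_{ii}$.* Let $x+x'=2z$ with $x\in S_{ij}$, $x'\in S_{kl}$ and $z\in S_{\alpha\beta}$. Then $|c_{ij}+c_{kl}-2c_{\alpha\beta}|<L$, so this number is zero. Since $|d_{ij}+d_{kl}-2d_{\alpha\beta}|<2n$, it follows that

$$b_i+b_j+b_k+b_l=2b_\alpha+2b_\beta\qquad\text{and}\qquad d_{ij}+d_{kl}=2d_{\alpha\beta}.$$

The first equation gives $\{i,j,k,l\}=\{\alpha,\alpha,\beta,\beta\}$ as multisets. If $\alpha\neq\beta$, the second excludes the pairing $\{\alpha,\alpha\},\{\beta,\beta\}$. So all three terms lie in $S_{\alpha\beta}$. For $\alpha\ne\beta$ this block contains no such progression, because $\ell_\alpha$ and $\ell_\beta$ are distinct and odd.

*(ii) If $x$ and $x+\ell_i+\ell_j$ lie in $S$, then $x=c_{ij}$.* Their difference is less than $4M$, so they lie in the same block $S_{kl}$. It exceeds $2M$, so they are the endpoints of that block. Thus $\ell_k+\ell_l=\ell_i+\ell_j$, which gives $\{k,l\}=\{i,j\}$.

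For $y\in\mathbb R^n_+$, subdivide each edge of $T$ into $L$ edges. Label the vertex $i$ by $y_iq_i$ and the new vertices by zero. The resulting tree polynomial is $\Phi(yy^\top)$. So $\Phi(X)$ is admissible if $X\in\mathcal K_n$.

Conversely, let $\Phi(X)$ be admissible. By Theorem 5(b) it is a sum of tree polynomials. Let $h$ be any summand in any such representation, with labels $g_u$. All exponents of $h$ lie in $S$.

Every $q_i$ vanishes at $-1/2$, and so does $\Phi(X)$. By (3), every tree polynomial is non-negative at $-1/2$, so $h(-1/2)=0$. Using (3) again, all $G_v$ vanish at $-1/2$, and hence so do all $g_u$. In particular, a non-zero label has at least two terms.

If $a<a'$ are exponents of $g_u$, then $2a$, $a+a'$ and $2a'$ lie in $S$. By (i), $\{a,a'\}=\{s_i,s_i+\ell_i\}$ for some $i$. These pairs are disjoint for different $i$, so $g_u$ has exactly two terms. As it vanishes at $-1/2$, it is a positive multiple of $q_i$.

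Suppose that $g_u$ and $g_v$ are positive multiples of $q_i$ and $q_j$. Then (ii) applies to $x=s_i+s_j+d(u,v)$ and gives

$$d(u,v)=Ld_{ij}. \tag{7}$$

In particular, each index $i$ belongs to at most one vertex. Hence $h=\Phi(yy^\top)$ for some $y\in\mathbb R^n_+$. By injectivity, $X$ is the sum of these matrices $yy^\top$, which proves (a).

If $X=E$, every non-zero $y$ is a positive multiple of $e$. So the tree of $h$ contains vertices $u_1,\dots,u_n$ whose distances satisfy (7). Join $u_i$ to $u_j$ for each edge $ij$ of $T$. By (7), these connections concatenate to a path along any path of $T$. Since any two edges of $T$ lie on a common path, they form a subdivision of $T$. □

**COROLLARY 15.** *It is NP-hard, under Turing reductions, to decide whether a polynomial given by its list of rational coefficients is admissible. For all sufficiently large $D$, the cone $\mathcal T_D$ is not a projection of a spectrahedron.*

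*Proof.* Membership in $\mathcal K_n$ is NP-hard [7], and Theorem 14(a) reduces it to admissibility. The copositive cone of order five is not a projection of a spectrahedron [5], and hence neither is its dual $\mathcal K_5$. But $\mathcal K_5=\Phi^{-1}(\mathcal T_D)$ for $n=5$ and large $D$, and linear preimages preserve this property. □

## 6. Conclusions

The square root criterion of [6] is the one-vertex case of a family of criteria indexed by trees. Up to sums and limits, this family contains every function which certifies complete positivity in all orders on matrices of norm at most one. Without the norm bound, squares generate all such functions, and none of them enlarges $\mathcal K_+$ in all orders.

Our necessity proofs use matrices of unbounded order, so they leave the problem for a fixed order open. For instance, let $\gamma_n$ be the least exponent beyond which all real powers map $\mathcal D_n$ into $\mathcal K_n$. For $n\ge2$, the result of [9] and the inclusion $\mathcal K_+\subseteq\mathcal K$ give $n-2\le\gamma_n\le2n-4$. We do not know its value for $n\geq5$.

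## References

1. Aldous, D.J., Blanc, G. and Curien, N. (2024), The distance problem on measured metric spaces. arXiv:2403.10926.
2. Benjamini, I. and Peres, Y. (1994), Markov chains indexed by trees. *Ann. Probab.* 22: 219–243.
3. Berman, A. and Shaked-Monderer, N. (2003), *Completely Positive Matrices*. World Scientific, Singapore.
4. Bharali, G. and Holtz, O. (2008), Functions preserving nonnegativity of matrices. *SIAM J. Matrix Anal. Appl.* 30: 84–101.
5. Bodirsky, M., Kummer, M. and Thom, A. (2022), Spectrahedral shadows and completely positive maps on real closed fields. arXiv:2206.06312; *J. Eur. Math. Soc.*
6. Bomze, I.M., Dür, M., de Klerk, E., Roos, C., Quist, A.J. and Terlaky, T. (2000), On copositive programming and standard quadratic optimization problems. *J. Global Optimiz.* 18: 301–320.
7. Dickinson, P.J.C. and Gijben, L. (2014), On the computational complexity of membership problems for the completely positive cone and its dual. *Comput. Optim. Appl.* 57: 403–415.
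8. Drew, J.H., Johnson, C.R. and Loewy, R. (1994), Completely positive matrices associated with M-matrices. *Linear and Multilinear Algebra* 37: 303–310.
9. Guillot, D., Khare, A. and Rajaratnam, B. (2013), The critical exponent conjecture for powers of doubly nonnegative matrices. *Linear Algebra Appl.* 439: 2422–2427.
10. Haagerup, U. (1979), An example of a non nuclear C\*-algebra, which has the metric approximation property. *Invent. Math.* 50: 279–293.
11. Hall, M., Jr. and Newman, M. (1963), Copositive and completely positive quadratic forms. *Proc. Cambridge Philos. Soc.* 59: 329–339.
12. Helton, J.W. (2002), "Positive" noncommutative polynomials are sums of squares. *Ann. of Math.* 156: 675–694.
13. Hosoya, H. (1988), On some counting polynomials in chemistry. *Discrete Appl. Math.* 19: 239–257.
14. Johnson, C.R., Lins, B. and Walch, O. (2011), The critical exponent for continuous conventional powers of doubly nonnegative matrices. *Linear Algebra Appl.* 435: 2175–2182.
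15. Johnson, C.R., Mondal, S. and Tsatsomeros, M.J. (2026), Powers, roots, and positivity. arXiv:2609.06298.
16. Kaykobad, M. (1987), On nonnegative factorization of matrices. *Linear Algebra Appl.* 96: 27–33.
17. Lubotzky, A., Phillips, R. and Sarnak, P. (1988), Ramanujan graphs. *Combinatorica* 8: 261–277.
18. McCullough, S. (2001), Factorization of operator-valued polynomials in several non-commuting variables. *Linear Algebra Appl.* 326: 193–203.
19. Micchelli, C.A. and Willoughby, R.A. (1979), On functions which preserve the class of Stieltjes matrices. *Linear Algebra Appl.* 23: 141–156.
20. Vergara, I. (2019), Positive definite radial kernels on homogeneous trees and products. arXiv:1907.11476.
21. Widder, D.V. (1941), *The Laplace Transform*. Princeton University Press, Princeton, NJ.
22. Factor widths and compositions of DOC maps (2026). Preprint, arXiv:2612.34631.
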